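# Sharp convergence rates and a threshold in the type for the continuous ψ-Hilfer gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous gradient method with a ψ-Hilfer derivative of order $0<\alpha<2$ and type $0\le\mu\le1$. The function ψ is unbounded, and the objective is a convex $C^1$ function that attains its minimum on a real Hilbert space. With $s=\psi(t)-\psi(a)$, the error in the objective is $o(s^{-\alpha})$ for $\alpha\le1$ and $o(s^{-(2-\alpha)(1-2\mu)})$ for $\alpha>1$. Both exponents are optimal, already in the plane. Hence, in dimension at least two, the method minimizes every such objective from all initial data if and only if $\alpha\le1$ or $\mu\le1/2$. We also find the limit of the trajectory when $\alpha<1$, and its rescaled limit when $\alpha>1$ and $\mu>0$. For strongly convex objectives we prove convergence for all these orders and types, and for $C^2$ objectives and $\alpha\neq1$ we give an asymptotic formula for the error.

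**Keywords:** Fractional calculus; ψ-Hilfer fractional derivative; Continuous gradient method; Convex optimization.

**MSC 2020:** 26A33; 34A08; 45M05; 90C25.

## 1 Introduction

Replacing the time derivative in the gradient flow by a fractional derivative gives an optimization method with memory. Liang, Wang, and Yin [7] analyzed this method for the Caputo derivative of order $\alpha\le1$. They obtained a rate $O(t^{-\alpha})$ for convex objectives and a Mittag-Leffler rate for strongly convex ones. Hai and Rosenfeld [5] considered the ψ-Caputo and ψ-Riemann-Liouville derivatives in the same range of orders. For these orders the method is a Volterra equation with a completely positive kernel, and the asymptotic theory of such equations goes back to [1, 2].

The ψ-Hilfer derivative [8] has a second parameter, the type μ, which connects the Riemann-Liouville case $\mu=0$ to the Caputo case $\mu=1$. Vieira, Rodrigues, and Ferreira [11] proposed the method

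$${}^{H}D_{a^+}^{\alpha,\mu;\psi}z(t)=-\theta\,\nabla f(z(t)),\qquad \theta>0. \tag{1}$$

For $\alpha\le1$ and $\mu<1$ they stated convergence theorems in the convex and strongly convex cases [11, Thms. 4.1 and 4.3]. The bounds in those theorems need correction (see Remark 4.4), and we do not use them.

When $\alpha>1$, solutions oscillate and the comparison principles behind these works are lost. The recent survey [3] reports numerical evidence of convergence for Caputo orders between one and two, and notes that its authors know of no proof.

In this work we determine the optimal rate of (1) for every order $0<\alpha<2$ and every type. Assume that $f$ is convex, of class $C^1$, and has a minimizer, and that $s=\psi(t)-\psi(a)\to+\infty$. We prove that

$$f(z(t))-\min f=o(s^{-\rho}),\qquad \rho=\begin{cases}\alpha,&0<\alpha\le1,\\ (2-\alpha)(1-2\mu),&1<\alpha<2,\end{cases} \tag{2}$$

and that ρ cannot be increased. The estimate holds along the trajectory itself, without averaging, and neither the trajectory nor the set of minimizers has to be bounded. For $\alpha>1$ it shows that the type decides whether the method always works, the threshold being $\mu=1/2$. For strongly convex objectives there is no threshold, which confirms for $1<\alpha<2$ the behaviour observed in [3]. The main novelty is the range $\alpha>1$. The case $\alpha=1$ is classical, and the Caputo case with $\alpha<1$ overlaps with the works cited above.

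Our proof tests the equation with a dilation multiplier $tu'+\kappa u$. Such multipliers are familiar from Pohozaev identities and from the analysis of accelerated methods [10]. Checking positivity in the frequency domain is a classical idea in stability theory [9, 12]. We apply it in logarithmic time, where the fractional derivative acts by a quotient of Gamma functions.

Section 2 fixes the notation, and Section 3 contains the estimates on which the paper rests. Section 4 treats the convex and strongly convex cases. In Section 5 we prove that (2) is optimal.

## 2 Fractional derivatives and special functions

Throughout, $H$ is a real Hilbert space, for instance $\mathbb R^n$. The function $\psi\in C^2[a,+\infty[$ satisfies $\psi'>0$ and $\psi(t)\to+\infty$. We write $s=\psi(t)-\psi(a)$ and $x_+=\max\{x,0\}$, and we recall that $1/\Gamma$ vanishes at $0,-1,-2,\dots$ The letters $c,C$ denote positive constants independent of time.

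**Definition 2.1** *(cf. [8]) Let $\alpha>0$, $m=\lceil\alpha\rceil$, and $\mu\in[0,1]$. The ψ-fractional integral and the ψ-Hilfer derivative are*

$$I_{a^+}^{\alpha;\psi}z(t)=\frac1{\Gamma(\alpha)}\int_a^t\psi'(r)(\psi(t)-\psi(r))^{\alpha-1}z(r)\,dr,$$

$${}^{H}D_{a^+}^{\alpha,\mu;\psi}=I_{a^+}^{\mu(m-\alpha);\psi}\Big(\frac1{\psi'}\frac d{dt}\Big)^mI_{a^+}^{(1-\mu)(m-\alpha);\psi},$$

*where an integral of order zero is the identity.*

From now on $0<\alpha<2$. We put

$$\nu=\mu(m-\alpha),\qquad\gamma=\alpha+\nu,\qquad\beta=(\gamma-1)_+,\qquad\rho=\alpha-2\beta. \tag{3}$$

This ρ agrees with the one in (2). The initial data of (1) are the vectors

$$d_k=\Big[\Big(\frac1{\psi'}\frac d{dt}\Big)^{m-k}I_{a^+}^{m-\gamma;\psi}z\Big](a^+),\qquad 1\le k\le m.$$

We set $d_2=0$ if $m=1$. We also set $x_0=d_m$ if $\mu=1$, and $x_0=0$ if $\mu<1$. As in [11, Prop. 3.1], the Cauchy problem is understood in integral form.

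**Definition 2.2** *A solution of (1) is a locally Lipschitz function $z:\,]a,+\infty[\,\to H$ such that $\nabla f(z)$ is integrable on bounded intervals and*

$$z(t)=\sum_{k=1}^m\frac{s^{\gamma-k}}{\Gamma(\gamma-k+1)}\,d_k-\theta\,I_{a^+}^{\alpha;\psi}[\nabla f(z)](t),\qquad t>a. \tag{4}$$

We may take $s$ as the time variable and replace $\theta f$ by $f$. Therefore **in all proofs we assume $a=0$, $\psi(t)=t$, and $\theta=1$**. We then write $I^\alpha$ for the integral and $D^\alpha=\frac{d^2}{dt^2}I^{2-\alpha}$ for the Riemann-Liouville derivative.

For every integer $N\ge1$, the Mittag-Leffler function $E_{\alpha,\delta}(x)=\sum_{j\ge0}x^j/\Gamma(\alpha j+\delta)$ satisfies (see [4])

$$E_{\alpha,\delta}(-x)=-\sum_{j=1}^N\frac{(-x)^{-j}}{\Gamma(\delta-\alpha j)}+O(x^{-N-1}),\qquad x\to+\infty. \tag{5}$$

We also use the fractional Gronwall inequality, which follows by iteration. If $w\ge0$ is integrable on $]0,T]$ and $A,L\ge0$, $\delta>0$, then

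$$w\le At^{\delta-1}+L\,I^\alpha w\quad\Longrightarrow\quad w\le A\,\Gamma(\delta)\,t^{\delta-1}E_{\alpha,\delta}(Lt^\alpha). \tag{6}$$

## 3 Auxiliary results

Our convergence theorems apply to every solution. We first record a standard condition under which solutions exist.

**Proposition 3.1** *If $\nabla f$ is Lipschitz, then (1) has exactly one solution for each choice of initial data.*

**Proof:** Let $L$ be the Lipschitz constant. On $]0,T]$, consecutive Picard iterates for (4) differ by at most $CL^jI^{(j+1)\alpha}[t^{\gamma-m}]$. These bounds are summable, so the iterates converge to a continuous $z$ satisfying (4), with $\|z\|\le Ct^{\gamma-m}$. Uniqueness follows from (6).

If $\alpha\ge1$, then (4) shows that $z$ is $C^1$ for $t>0$. If $\alpha<1$, we compare $z$ with its dilations, a device also used in [6]. For $1\le r\le2$, equation (4) shows that $w(t)=\|z(rt)-z(t)\|$ satisfies $w\le C(r-1)t^{\gamma-1}+2L\,I^\alpha w$ on $]0,T]$. By (6), $w\le C(r-1)t^{\gamma-1}$. Hence $z$ is locally Lipschitz. ■

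In the rest of this section $f\in C^1(H)$ is convex and its set of minimizers $S$ is nonempty. We put $\Phi=f-\min f$ and

$$K=\{e\in H:\ y^*+re\in S\text{ for all }r\ge0\}.$$

This is the recession cone of $S$. It is closed, convex, and independent of $y^*\in S$. The metric projections onto $S$ and $K$ are denoted by $P_S$ and $P_K$.

**Lemma 3.2** *Let $y^*\in S$, $b\in H$, and $\epsilon>0$.*

*(i) $\langle\nabla f(x),e\rangle\le0$ for all $x\in H$ and $e\in K$.*

*(ii) If $\langle b,y-y^*\rangle\le0$ for all $y\in S$, there is $C_\epsilon$ such that $\langle b,v\rangle\le\epsilon(1+\|v\|)+C_\epsilon\Phi(y^*+v)$ for all $v\in H$.*

*(iii) If $\langle b,e\rangle\le0$ for all $e\in K$, there is $C_\epsilon$ such that $\langle b,v\rangle\le\epsilon\|v\|+C_\epsilon(1+\Phi(y^*+v))$ for all $v\in H$.*

**Proof:** For (i), let $r\to+\infty$ in $\min f\ge f(x)+\langle\nabla f(x),y^*+re-x\rangle$.

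For the other parts we use that Φ is weakly lower semicontinuous and that

$$\Phi(y^*+rv)\le r\,\Phi(y^*+v),\qquad0\le r\le1. \tag{7}$$

Suppose that, for each $j\in\mathbb N$, the inequality in question fails with $C_\epsilon=j$ at some $v_j$. In both cases $\Phi(y^*+v_j)\le\|b\|\|v_j\|/j$.

In case (ii), let $e$ be a weak cluster point of $v_j/(1+\|v_j\|)$. By (7), $y^*+e\in S$. But $\langle b,e\rangle\ge\epsilon$, a contradiction.

In case (iii) we have $\|v_j\|\to+\infty$. Let $e$ be a weak cluster point of $v_j/\|v_j\|$. By (7), $\Phi(y^*+re)=0$ for every $r\ge0$, so $e\in K$. Again $\langle b,e\rangle\ge\epsilon$, a contradiction. ■

Let $\mathcal U$ be the class of locally Lipschitz functions $u:[0,+\infty[\,\to H$ that vanish near $0$ and for which $I^{2-\alpha}u$ has a locally Lipschitz derivative. For $q,\kappa\in\mathbb R$ define

$$Q(T)=\int_0^Tt^{q-1}\langle D^\alpha u,\,tu'+\kappa u\rangle\,dt,$$

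$$\mathcal N(T)=T^{q-\alpha}\|u(T)\|^2+\int_0^Tt^{q-\alpha-1}\|u\|^2dt.$$

The next theorem takes the place of the fractional chain rule used for $\alpha\le1$.

**Theorem 3.3** *The following estimates hold with constants independent of $u\in\mathcal U$ and $T>0$.*

*(i) If $q<\alpha+2$ and $\kappa>(q-\alpha)/2$, then $Q(T)\ge-C\mathcal N(T)$.*

*(ii) If $q<2-\alpha$ and $\kappa=2-\alpha$, then $Q(T)\ge c\,\mathcal N(T)$.*

*(iii) If $\alpha\ge1$ and $q=2-\alpha$, there is $\kappa>q$, depending only on α, such that $Q(T)\ge c\,T^{q-\alpha}\|u(T)\|^2$.*

*(iv) If $\alpha\ge1$, $q=2$, and $\kappa=1-\alpha$, then $Q(T)\ge0$.*

**Proof:** Convolution with a mollifier supported in $]0,\epsilon[$ commutes with $D^\alpha$. It approximates $u$ uniformly on $[0,T]$, and $u'$ and $D^\alpha u$ in $L^2(0,T)$. So we may assume that $u$ is smooth.

In cases (i)–(iii) put $\sigma=(\alpha-q)/2$. Then $\sigma>-1$ and $\sigma+\kappa>0$. Redefine $u(t)=(t/T)^{-\kappa}u(T)$ for $t>T$. This leaves $D^\alpha u$ unchanged on $]0,T[$ and makes $tu'+\kappa u$ vanish for $t>T$.

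With $t=e^\tau$, let $W(\tau)=t^{-\sigma}u(t)$. The function $W$ is continuous and piecewise smooth, vanishes near $-\infty$, and decays exponentially at $+\infty$. In particular, $W''$ is a finite measure. Direct integration gives

$$c\,\mathcal N(T)\le\|W\|_{L^2(\mathbb R)}^2\le C\mathcal N(T),\qquad\|W'\|_{L^2(\mathbb R)}^2\ge\frac{\sigma+\kappa}2\,T^{q-\alpha}\|u(T)\|^2. \tag{8}$$

The substitution $r=te^{-\xi}$ in the fractional integral yields $I^{2-\alpha}u(t)=t^{\sigma+2-\alpha}(k*W)(\tau)$, where

$$k(\xi)=\frac{e^{-(\sigma+1)\xi}(1-e^{-\xi})^{1-\alpha}}{\Gamma(2-\alpha)}\quad(\xi>0),\qquad k(\xi)=0\quad(\xi\le0).$$

Write $\zeta=\sigma+i\omega$ and $R_\delta(\zeta)=\Gamma(\zeta+1)/\Gamma(\zeta+1+\delta)$. By the Beta integral, the Fourier transform of $k$ is $R_{2-\alpha}(\zeta)$. Hence

$$Y:=t^{\alpha-\sigma}D^\alpha u=(\partial_\tau+\sigma+1-\alpha)(\partial_\tau+\sigma+2-\alpha)(k*W)$$

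belongs to $L^1(\mathbb R)$, and $\widehat Y=G(\zeta)\widehat W$ with $G(\zeta)=\Gamma(\zeta+1)/\Gamma(\zeta+1-\alpha)$.

The function $V:=t^{-\sigma}(tu'+\kappa u)=W'+(\sigma+\kappa)W$ is bounded and compactly supported. Since $\widehat W=O(\omega^{-2})$, the product $\|\widehat Y\|\|\widehat V\|=O(|\omega|^{\alpha-3})$ is integrable. Parseval's formula therefore applies:

$$Q(T)=\int_{\mathbb R}\langle Y,V\rangle\,d\tau=\frac1{2\pi}\int_{\mathbb R}P(\omega)\|\widehat W(\omega)\|^2d\omega,\qquad P(\omega)=\operatorname{Re}\big[G(\zeta)(\bar\zeta+\kappa)\big]. \tag{9}$$

The function $P$ is even and continuous, and Stirling's formula gives

$$P(\omega)\sim\sin(\alpha\pi/2)\,|\omega|^{1+\alpha},\qquad|\omega|\to+\infty. \tag{10}$$

Thus $P$ is bounded below, and (i) follows from (8) and (9).

Now let $\kappa=2-\alpha$. Then $P=|\zeta+2-\alpha|^2\operatorname{Re}M$, where

$$M=(\zeta+1-\alpha)\,R_{2-\alpha}(\zeta)=\frac{\zeta+1-\alpha}{\zeta+2-\alpha}\,R_{1-\alpha}(\zeta). \tag{11}$$

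For $0<\delta\le1$ and $\omega>0$, Euler's product for Γ gives

$$0<-\arg R_\delta(\zeta)=\sum_{j\ge1}\big[\arg(\zeta+j)-\arg(\zeta+j+\delta)\big]\le\arg(\zeta+1)<\frac\pi2. \tag{12}$$

The upper bound follows by comparison with the telescoping sum for $\delta=1$.

In case (ii) we have $\sigma>\alpha-1$. Use the first form of (11) if $\alpha\ge1$ and the second if $\alpha<1$. For $\omega\ge0$, the first factor is nonzero with argument in $[0,\pi/2[$, and the second is nonzero with argument in $]-\pi/2,0]$. Hence $P>0$ everywhere. By (10), $P\ge c$, and (ii) follows.

In case (iii) we have $\zeta+1-\alpha=i\omega$. Take first $\kappa=2-\alpha$. By (12), $P(\omega)>0$ for $\omega\ne0$. Moreover,

$$\frac{P(\omega)}{\omega^2}=(1+\omega^2)\int_0^\infty k(\xi)\frac{\sin\omega\xi}{\omega}\,d\xi\longrightarrow\int_0^\infty\xi\,k(\xi)\,d\xi>0\qquad(\omega\to0).$$

Together with (10), this gives $P\ge c\,\omega^2$ on $\mathbb R$. Increasing κ by ε adds $\epsilon\operatorname{Re}G$ to $P$. As a function of ω, $\operatorname{Re}G$ is smooth and even, vanishes at $0$, and is $O(|\omega|^\alpha)$ at infinity. So $|\operatorname{Re}G|\le C\omega^2$. For small ε we still have $P\ge c\,\omega^2$, and (iii) follows from (8) and (9).

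Finally, in case (iv) put $\phi=tD^\alpha u$. From $u=I^\alpha D^\alpha u$ and $u'=I^{\alpha-1}D^\alpha u$ we get $tu'+(1-\alpha)u=I^{\alpha-1}\phi$. Hence $Q(T)=\int_0^T\langle\phi,I^{\alpha-1}\phi\rangle\,dt$. This is clearly nonnegative for $\alpha=1$. For $1<\alpha<2$ it is nonnegative because the Riesz kernel $|t|^{\alpha-2}$ is positive definite. ■

A solution $z$ may be singular at $t=0$, so we cut it off before applying Theorem 3.3. Fix $y^*\in S$, $p\in K$, and a smooth function χ with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,+\infty[$. Put

$$w=z-y^*-\frac{t^{\gamma-1}}{\Gamma(\gamma)}\,p,\qquad u=\chi w,$$

$$g=\nabla f(z),\qquad F=\Phi(z),\qquad J=\langle g,z-y^*\rangle.$$

By convexity, $J\ge F\ge0$.

**Proposition 3.4** *We have $u\in\mathcal U$, and $D^\alpha u+g=h$ for $t\ge2$, where*

$$h(t)=\frac{t^{\nu-1}}{\Gamma(\nu)}(d_1-p)+\frac{t^{\nu-2}}{\Gamma(\nu-1)}\,d_2-\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\,y^*+h_0(t) \tag{13}$$

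*and $\|h_0\|+t\|h_0'\|\le Ct^{-1-\alpha}$. If $p=0$ or $\kappa\ge1-\gamma$, then for all $T\ge2$*

$$\begin{aligned}Q(T)+T^qF(T)&+\int_2^Tt^{q-1}(\kappa J-qF)\,dt\\&\le C+T^q\langle h(T),u(T)\rangle+\int_2^Tt^{q-1}\langle(\kappa-q)h-th',u\rangle\,dt.\end{aligned} \tag{14}$$

**Proof:** By (4), $w$ is integrable near $0$, and $I^{2-\alpha}w$ is a combination of powers of $t$ minus $I^2g$. It is therefore $C^2$ for $t>0$, and $D^\alpha w+g$ equals the first three terms of (13). For $t\ge2$ the remaining term is

$$h_0(t)=-\frac1{\Gamma(-\alpha)}\int_0^1(t-r)^{-1-\alpha}(1-\chi(r))\,w(r)\,dr,$$

which satisfies the stated bound.

To see that $u\in\mathcal U$, write

$$I^{2-\alpha}u=\chi\,I^{2-\alpha}w-\frac1{\Gamma(2-\alpha)}\int_0^t(t-r)^{2-\alpha}\,\frac{\chi(t)-\chi(r)}{t-r}\,w(r)\,dr.$$

The derivative of the last integral has the form $\int_0^t(t-r)^{1-\alpha}\chi_1(t,r)w(r)\,dr$ with $\chi_1$ smooth. This is Lipschitz near any $t_0>0$. Indeed, split $w$ into an integrable function supported in $[0,t_0/2]$ and a locally Lipschitz function vanishing near $0$. The first part gives a smooth contribution, and for the second it suffices to substitute $r\mapsto t-r$.

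By Lemma 3.2(i), for almost every $t\ge2$,

$$\langle g,tu'+\kappa u\rangle=tF'+\kappa J-(\kappa+\gamma-1)\frac{t^{\gamma-1}}{\Gamma(\gamma)}\langle g,p\rangle\ge tF'+\kappa J.$$

Multiply $D^\alpha u+g=h$ by $t^{q-1}(tu'+\kappa u)$ and integrate over $[2,T]$. Integrating $t^qF'$ and $t^q\langle h,u'\rangle$ by parts gives (14). The constant $C$ collects $Q(2)$ and the boundary terms at $t=2$. ■

## 4 Continuous gradient method of order $0<\alpha<2$

### 4.1 The convex case

The following is our main result.

**Theorem 4.1** *Let $\alpha\in\,]0,2[$ and $\mu\in[0,1]$. Let $f\in C^1(H)$ be convex with $S\ne\emptyset$. Then every solution of (1) satisfies*

$$f(z(t))-\min f=o(s^{-\rho}),\qquad t\to+\infty,$$

*with ρ given by (2). Moreover:*

*(a) If $\alpha<1$, then $z(t)\to P_Sx_0$ in norm.*

*(b) If $\alpha>1$ and $\mu>0$, then $s^{1-\gamma}z(t)\to P_Kd_1/\Gamma(\gamma)$ in norm.*

*(c) If $\alpha>1$, and $\mu=0$ or $d_1=0$, then $f(z(t))-\min f=o(s^{\alpha-2})$, and $s^{1-\alpha}z(t)$ converges weakly to an element of $K$.*

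**Proof:** We distinguish two cases, which together cover all parameters.

*Case 1: either $\alpha<1$, or $\alpha>1$ and $\mu>0$.* Here $\rho<2-\alpha$ and $\beta<\alpha$. We make the following choices.

- If $\alpha<1$, take $y^*=P_Sx_0$, $p=0$, and $b=(x_0-y^*)/\Gamma(1-\alpha)$. Then $b$ satisfies the hypothesis of Lemma 3.2(ii).
- If $\alpha>1$, take any $y^*\in S$, $p=P_Kd_1$, and $b=(d_1-p)/\Gamma(\nu)$. Since $K$ is a closed convex cone, $\langle b,p\rangle=0$ and $b$ satisfies the hypothesis of Lemma 3.2(iii).

With either choice, (13) gives

$$h=t^{\beta-\alpha}b+h_1,\qquad\|h_1\|+t\|h_1'\|=o(t^{\beta-\alpha}). \tag{15}$$

For each $\epsilon>0$ and all large $t$ we also have

$$\langle b,u\rangle\le\epsilon(\|u\|+t^\beta)+C_\epsilon F. \tag{16}$$

For $\alpha<1$ this is Lemma 3.2(ii), since $\beta=0$. For $\alpha>1$ it follows from Lemma 3.2(iii), because $\langle b,u\rangle=\langle b,z-y^*\rangle$, $\|z-y^*\|\le\|u\|+Ct^\beta$, and $t^\beta\to+\infty$.

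Fix $\kappa=2-\alpha$ and $q\in\,]\rho,\kappa[$. By (15),

$$(\kappa-q)h-th'=(\kappa-q+\alpha-\beta)\,t^{\beta-\alpha}b+o(t^{\beta-\alpha}),$$

and the coefficient of $b$ is positive. We now use (16), the inequality $2t^\beta\|u\|\le\|u\|^2+t^{2\beta}$, and the limit $t^{\beta-\alpha}\to0$. For each $\epsilon>0$ and all large $t$, they give

$$\max\big\{\langle h,u\rangle,\ \langle(\kappa-q)h-th',u\rangle\big\}\le\epsilon\big(t^{-\alpha}\|u\|^2+F+t^{-\rho}\big).$$

Insert this in (14). On the left-hand side, $Q\ge c\,\mathcal N$ by Theorem 3.3(ii), and $\kappa J-qF\ge(\kappa-q)F$. If $\epsilon\le\frac12\min\{c,1,\kappa-q\}$, the terms containing $u$ and $F$ are absorbed, and

$$\frac c2\,T^{q-\alpha}\|u(T)\|^2+\frac12\,T^qF(T)\le C_\epsilon+\epsilon\Big(1+\frac1{q-\rho}\Big)T^{q-\rho}$$

for large $T$. Divide by $T^{q-\rho}$, let $T\to+\infty$, and then let $\epsilon\to0$. We obtain $F(T)=o(T^{-\rho})$ and $\|u(T)\|=o(T^\beta)$. The second relation is (a) or (b).

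*Case 2: $\alpha\ge1$, and $\nu=0$ or $d_1=0$.* Take any $y^*\in S$ and $p=0$. If $\alpha=1$, then $h=0$. If $\alpha>1$, then $\|h\|+t\|h'\|\le Ct^{-\alpha}$ by (13). In both situations there is $\delta\in\,]0,1[$ such that

$$\|h\|+t\|h'\|\le Ct^{-1-\delta}. \tag{17}$$

Let $q=2-\alpha$, let $\kappa>q$ be given by Theorem 3.3(iii), and put $U(T)=\max_{2\le t\le T}t^{1-\alpha}\|u(t)\|$. From (14), (17), and $F\le J$ we get

$$c\,T^{2-2\alpha}\|u(T)\|^2+(\kappa-q)\int_2^Tt^{1-\alpha}J\,dt\le C+C\,U(T).$$

Since $U$ is nondecreasing, this implies $c\,U(T)^2\le C+C\,U(T)$. Therefore

$$\|u(t)\|\le Ct^{\alpha-1},\qquad\int_2^\infty t^{1-\alpha}J\,dt<+\infty. \tag{18}$$

Apply (14) again, now with $q=2$ and $\kappa=1-\alpha$. By Theorem 3.3(iv), (17), and (18),

$$T^2F(T)\le(1+\alpha)\int_2^TtJ\,dt+CT^{\alpha-\delta}.$$

After division by $T^\alpha$, the integral becomes $\int_2^T(t/T)^\alpha\,t^{1-\alpha}J\,dt$. It tends to zero by (18) and dominated convergence. Hence $F(T)=o(T^{\alpha-2})$, which is the rate (2) when $\nu=0$.

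It remains to prove the weak convergence in (c). The function $t^{1-\alpha}z(t)$ is bounded for $t\ge2$ by (18). Its weak cluster points at infinity lie in $K$, because (7) gives, for fixed $r>0$ and large $t$,

$$\Phi\big(y^*+r\,t^{1-\alpha}(z(t)-y^*)\big)\le r\,t^{1-\alpha}F(t)\to0.$$

For $e\in K$, equation (4) expresses $t^{1-\alpha}\langle z(t),e\rangle$ as a convergent function plus

$$\frac1{\Gamma(\alpha)}\int_0^t\Big(1-\frac rt\Big)^{\alpha-1}\langle-g(r),e\rangle\,dr.$$

This term is bounded, and it is nondecreasing in $t$ by Lemma 3.2(i). So it converges. The difference of two weak cluster points is therefore orthogonal to $K$. It is then orthogonal to both points, and hence it is zero. ■

For $\alpha<1$ and $\mu<1$, part (a) says that the method selects the minimizer of least norm, whatever the initial datum.

### 4.2 The strongly convex case

Recall that $f$ is strongly convex if $f-\frac{m_f}2\|\cdot\|^2$ is convex for some $m_f>0$. Then $S=\{y^*\}$ and $\Phi(x)\ge\frac{m_f}2\|x-y^*\|^2$. For $\alpha\ne1$ define

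$$(\lambda,b)=\begin{cases}\big(1-\nu,\ d_1/\Gamma(\nu)\big),&\text{if }\alpha>1,\ \mu>0,\text{ and }d_1\ne0,\\[2pt]\big(\alpha,\ (x_0-y^*)/\Gamma(1-\alpha)\big),&\text{otherwise.}\end{cases}$$

**Theorem 4.2** *Let $\alpha\in\,]0,2[$, $\alpha\ne1$, and $\mu\in[0,1]$. If $f\in C^1(H)$ is strongly convex, then every solution of (1) satisfies*

$$\|z(t)-y^*\|=O(s^{-\lambda}),\qquad f(z(t))-\min f=O(s^{-2\lambda}).$$

*If in addition $f$ is of class $C^2$, then*

$$\lim_{t\to+\infty}s^\lambda\,(z(t)-y^*)=\theta^{-1}\big[\nabla^2f(y^*)\big]^{-1}b. \tag{19}$$

**Proof:** Take $p=0$. By (13), $t^\lambda h(t)\to b$ and $\|h\|+t\|h'\|\le Ct^{-\lambda}$. Since $0<\lambda\le\alpha<2$, we can choose $q\in\,]2\lambda,\alpha+2[$. Let $\kappa=q+1$. Theorem 3.3(i) and (14) give

$$T^qF(T)+\int_2^Tt^{q-1}F\,dt\le C+T^q\ell(T)+\int_2^Tt^{q-1}\ell\,dt, \tag{20}$$

where $\ell=C(t^{-\alpha}\|u\|^2+t^{-\lambda}\|u\|)$. Strong convexity and Young's inequality show that $\ell\le F/2+Ct^{-2\lambda}$ for large $t$. Hence $T^qF(T)\le CT^{q-2\lambda}$, which proves both bounds.

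Now let $f$ be $C^2$ and put $A=\nabla^2f(y^*)$. The function $\phi=D^\alpha u+Au$ is locally bounded. For $t\ge2$ it equals $h+Au-g=h+o(\|u\|)$, so $t^\lambda\phi(t)\to b$. Since $u$ vanishes near $0$, we have $u=I^\alpha(\phi-Au)$. Solving this linear equation gives

$$u(t)=\int_0^t\mathcal R(r)\,\phi(t-r)\,dr,\qquad\mathcal R(r)=r^{\alpha-1}E_{\alpha,\alpha}(-r^\alpha A).$$

The operator $A$ is bounded and self-adjoint, with $A\ge m_f$. By (5) and the spectral theorem, $\|\mathcal R(r)\|\le C\min\{r^{\alpha-1},r^{-1-\alpha}\}$ and

$$\int_0^T\mathcal R(r)\,dr=T^\alpha E_{\alpha,\alpha+1}(-T^\alpha A)\to A^{-1}.$$

By dominated convergence, the contribution of $r\le t/2$ to $t^\lambda u(t)$ tends to $A^{-1}b$. The contribution of $r>t/2$ is bounded by $Ct^{\lambda-1-\alpha}\int_0^t(1+r)^{-\lambda}dr$, which tends to zero. ■

Thus, for a $C^2$ objective, the rate $s^{-\lambda}$ is exact whenever $b\ne0$. For $\alpha=1$ the convergence is exponential, as is well known.

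**Remark 4.3** Let $\alpha\ne1$, and let $f$ be as in Theorem 4.1 with bounded sublevel sets. Then $f(z(t))-\min f=O(s^{-\lambda})$ for every type. Indeed, (20) did not use strong convexity. For $t\ge2$, (7) gives $\|u\|\le C\max\{1,F\}$, and Theorem 4.1 gives $\|u\|=o(t^\alpha)$. Considering $F\le1$ and $F>1$ separately, we find $\ell\le F/2+Ct^{-\lambda}$ for large $t$, and (20) gives the claim.

**Remark 4.4** Take $\alpha<1$, $\mu<1$, $\theta=1$, $d_1=0$, and $f(x)=(x-1)^2/2$. Then $z=1-E_{\alpha,1}(-s^\alpha)$, so $|z-1|^2\sim s^{-2\alpha}/\Gamma(1-\alpha)^2$. This contradicts the bound $Cs^{-\mu(1-\alpha)}$ of [11, Thm. 4.1] when $\mu(1-\alpha)>2\alpha$. It also contradicts the bound of [11, Thm. 4.3], whose constant $\varphi_a$ vanishes in this example. Both proofs omit the last term of [11, Cor. 3.3], which corresponds to the term containing $y^*$ in (13).

## 5 Optimality of the convergence rate

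We now show that the exponent of Theorem 4.1 cannot be improved for any order or type, even for one fixed function of two variables.

**Theorem 5.1** *Let $\alpha\in\,]0,2[$, $\mu\in[0,1]$, and $\epsilon>0$. There are initial data and a convex function $f:\mathbb R^2\to\mathbb R$, with Lipschitz gradient and $S\ne\emptyset$, such that the solution of (1) satisfies*

$$\limsup_{t\to+\infty}\,s^{\rho+\epsilon}\big(f(z(t))-\min f\big)=+\infty.$$

**Proof:** In the first two cases, $N\ge2$ is an integer chosen large in terms of ε.

*Case 1: $\alpha\le1$.* One variable suffices. Define $f$ by $f(1)=0$ and $f'(x)=\operatorname{sgn}(x-1)\min\{|x-1|^N,1\}$, and take $d_1=0$.

If $\alpha=1$, then $1-z=(1+(N-1)t)^{-1/(N-1)}$. So $F$ has exact order $t^{-(N+1)/(N-1)}$.

If $\alpha<1$, Theorem 4.1(a) gives $I^\alpha g=-z\to-1$. This excludes $g=o(t^{-\alpha})$. For large $t$ we have $F=|g|^{1+1/N}/(N+1)$. Hence $F\ge c\,t^{-\alpha-\alpha/N}$ along a sequence tending to infinity.

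*Case 2: $\alpha>1$ and $\mu>0$.* Take

$$f(x,y)=\int_0^1(x-\xi y)_+^2\,\xi^N\,d\xi,\qquad d_1=(1,1),\qquad d_2=0.$$

This function is convex, has Lipschitz gradient, and satisfies $S=K=\{x\le0,\ x\le y\}$. We have $P_Kd_1=(0,1)$. Writing $z=(x,y)$, Theorem 4.1(b) gives $x=o(t^\beta)$ and $y\sim t^\beta/\Gamma(\gamma)$.

For large $t$, therefore, $r=x_+/y$ lies in $[0,1[$, and

$$F=A_1\,y^2r^{N+3},\qquad\partial_xf(z)=A_2\,y\,r^{N+2},$$

with positive constants $A_1,A_2$. The first component of (4) gives $I^\alpha[\partial_xf(z)]\sim t^\beta/\Gamma(\gamma)$. Since $\nu>0$ and $\beta=\alpha+\nu-1$, this excludes $\partial_xf(z)=o(t^{\nu-1})$. Along a sequence tending to infinity we thus have $r^{N+2}\ge c\,t^{-\alpha}$, and hence $F\ge c\,t^{-\rho-\alpha/(N+2)}$.

*Case 3: $\alpha>1$ and $\mu=0$.* Here $\beta=\alpha-1$. Take $d_1=\Gamma(\alpha)v_0$ with $v_0=(0,1)$, and $d_2=0$. Then (4) becomes

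$$t^{-\beta}z(t)=v_0-\frac1{\Gamma(\alpha)}\int_0^t\Big(1-\frac\xi t\Big)^\beta\nabla f(z(\xi))\,d\xi. \tag{21}$$

We use finite or infinite sums $f=\frac12\sum_{j\ge1}l_j\langle e_j,\cdot\rangle_+^2$, where $0<l_j\le2^{-j}$ and each $e_j$ is a unit vector at an angle less than $\pi/8$ from $(1,0)$. These functions are convex, have minimum $0$, and have 1-Lipschitz gradients. They have two further properties.

- By (6), adding terms of total weight δ changes the solution by $O(\delta)$ on bounded intervals.
- Since $\langle e_j,\nabla f\rangle\ge0$, equation (21) shows that $t^{-\beta}\langle e_j,z(t)\rangle$ is nonincreasing. Once $\langle e_j,z\rangle$ is negative, it stays negative.

Let η solve the scalar equation $\eta=t^\beta-I^\alpha\eta_+$. It is positive for small $t>0$. It also takes a negative value. Otherwise it would equal $\Gamma(\alpha)t^\beta E_{\alpha,\alpha}(-t^\alpha)$, which is eventually negative by (5), since $\Gamma(-\alpha)>0$. Fix $0<r_0<r_1$ with $\eta(r_0)>0>\eta(r_1)$, and put $B=1+\Gamma(\alpha)^{-1}\int_0^{r_1}\eta_+$.

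We construct inductively the partial sums $f_k$, with solutions $z_k$, together with times $T_k>0$ and $t_j>j+1$, such that:

(A) $\langle e_j,z_k(T_k)\rangle<0$ for $1\le j\le k$;

(B) $v_k:=v_0-\Gamma(\alpha)^{-1}\int_0^{T_k}\nabla f_k(z_k)\,dt$ satisfies $\|v_k-v_0\|\le(1-2^{-k})/10$;

(C) $f_k(z_k(t_j))>t_j^{-\rho}/\ln t_j$ for $1\le j\le k$.

Start with $f_0=0$ and $T_0=1$. Given step $k$, put $\delta=2^{-k}/(20B)$. Let $e=e_{k+1}$ be the unit vector with positive first component and $\langle e,v_k\rangle=\delta$. By (B), its angle from $(1,0)$ is at most $\arcsin\frac1{10}+\arcsin\frac1{18}<\frac\pi8$.

For large Λ, let $z^\Lambda$ be the solution for

$$f^\Lambda=f_k+\tfrac12\Lambda^{-\alpha}\langle e,\cdot\rangle_+^2.$$

As $\Lambda\to+\infty$, we have $z^\Lambda\to z_k$ uniformly on bounded intervals. For large Λ, (A) and the second property above then give $\nabla f_k(z^\Lambda(t))=0$ for all $t\ge T_k$. Consequently, $\eta_\Lambda(r)=\delta^{-1}\Lambda^{-\beta}\langle e,z^\Lambda(\Lambda r)\rangle$ solves $\eta_\Lambda=r^\beta A_\Lambda(r)-I^\alpha(\eta_\Lambda)_+$, where

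$$A_\Lambda(r)=\frac1\delta\Big\langle e,\ v_0-\frac1{\Gamma(\alpha)}\int_0^{T_k}\Big(1-\frac\xi{\Lambda r}\Big)_+^\beta\nabla f_k(z^\Lambda(\xi))\,d\xi\Big\rangle.$$

The functions $A_\Lambda$ are uniformly bounded and tend to $1$ uniformly on compact subsets of $]0,r_1]$. Thus $r^\beta A_\Lambda\to r^\beta$ uniformly on $[0,r_1]$. By (6), $\eta_\Lambda\to\eta$ uniformly there.

Set $f_{k+1}=f^\Lambda$, $T_{k+1}=\Lambda r_1$, and $t_{k+1}=\Lambda r_0$. For sufficiently large Λ the three conditions hold at step $k+1$:

- Condition (A) holds because $\eta_\Lambda(r_1)<0$ and the earlier inner products stay negative.
- As $\Lambda\to+\infty$, we have $v_{k+1}\to v_k-\delta(B-1)e$. So $\|v_{k+1}-v_k\|\le B\delta=2^{-k-1}/10$, which gives (B).
- The earlier inequalities in (C) persist by continuity. The new one follows from $f^\Lambda(z^\Lambda(\Lambda r_0))\ge\frac12\delta^2\eta_\Lambda(r_0)^2\Lambda^{-\rho}$.

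Finally, let $f=\lim f_k$. Its solution $z$ is the locally uniform limit of the $z_k$. By (C), $f(z(t_j))\ge t_j^{-\rho}/\ln t_j$ for every $j$, which completes the proof. ■

**Corollary 5.2** *Let $n\ge2$, $\alpha\in\,]0,2[$, and $\mu\in[0,1]$. The following statements are equivalent.*

*(i) For every convex $f\in C^1(\mathbb R^n)$ that has a minimizer, every solution of (1) satisfies $f(z(t))\to\min f$.*

*(ii) $\alpha\le1$ or $\mu\le1/2$.*

*If (ii) fails, then $\limsup_{t\to+\infty}f(z(t))=+\infty$ for some such $f$ with Lipschitz gradient and some initial data.*

**Proof:** Condition (ii) is equivalent to $\rho\ge0$. In that case Theorem 4.1 gives (i), including when $\rho=0$. If $\rho<0$, apply Theorem 5.1 with $\epsilon=-\rho$, and extend $f$ to $\mathbb R^n$ independently of the remaining variables. ■

## 6 Conclusions

For convex $C^1$ objectives with a minimizer, the optimal exponent of the continuous ψ-Hilfer gradient method of order $0<\alpha<2$ is $\rho=\alpha-2(\gamma-1)_+$. Below order one, the type affects which minimizer is selected but not the exponent. Above order one it affects the exponent, and in dimension at least two, convergence for all objectives and all data holds exactly for $\mu\le1/2$. The restriction on the type disappears if $d_1=0$, or if the objective has bounded sublevel sets, in particular if it is strongly convex.

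Our results concern the continuous method only. We have not treated the short-memory algorithms of [11, Sec. 5], and it would be interesting to know which time discretizations of (1) preserve the threshold.
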